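# Threshold harvesting and seeding of a species with a competitor: a sufficient condition and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A species is harvested and seeded while it competes with a second, unmanaged species in a random environment. On the basis of numerical experiments, Hening and Tran proposed that the optimal strategy is given by two thresholds that depend on the density of the competitor. We study this threshold rule for the stochastic Lotka–Volterra model, in which the control problem is not convex. Let $\kappa=a_{12}a_{21}/(a_{11}a_{22})$ compare interspecific with intraspecific competition.

We prove the rule when the harvesting rate is unbounded, the seeding rate is bounded or zero, the two noises are independent and nondegenerate, $\kappa<1$, and an explicit inequality holds. The inequality does not involve the prices or the seeding rate. For every $\kappa<1$ it is satisfied when the competitor is sufficiently noisy or sufficiently slow.

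In general the rule is false. For every $\kappa\in(0,1)$ there are systems with a fast competit, weak noise and a small seeding rate in which seeding pays at one density but not at a lower one. In bistable systems, where $\kappa>1$, the harvesting threshold fails if the discount rate, the noise and the seeding rate are small. With unbounded harvesting and no seeding, $\kappa\le1$ is exactly the condition under which no choice of the other parameters makes it optimal to exterminate a small population but spare a larger one.

## 1. Introduction

Threshold harvesting leaves a population alone below a critical density and removes the excess above it. For an isolated species in a random environment, its optimality is well understood (Lungu & Øksendal 1997, Alvarez & Shepp 1998). Harvested species are rarely isolated, however. Reducing one population releases its competitors, and they in turn depress future yields.

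For interacting species there are verification theorems and viscosity characterizations (Lungu & Øksendal 2001, Alvarez et al. 2016, Hening et al. 2019), as well as qualitative results in discrete time (Mendelssohn 1980). The shape of the optimal strategy has mostly been explored numerically. Hening & Tran (2020) considered two competitors, only the first of which can be harvested and seeded. Their computations led to the following rule. There are levels $L_1(x_2)<L_2(x_2)$, depending on the density $x_2$ of the competitor, such that one seeds at the maximal rate below $L_1$, harvests at the maximal rate above $L_2$, and waits in between.

The usual way to prove such a statement is through the convexity of the control problem (Soner & Shreve 1989, Federico et al. 2020, Dianetti & Ferrari 2023). The product $x_1x_2$ in the Lotka–Volterra drift destroys this convexity. Threshold rules are known to fail for other reasons. Examples are a built-in minimum viable population (Cropper 1988), the cost and switching structures studied numerically by Hening et al. (2022), and stochastic liquidity in a related trading problem (Fruth et al. 2019). In our model prices are constant and each species alone is logistic, so any failure is caused by the interaction.

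This paper makes three contributions.

1. For unbounded harvesting, we prove the threshold rule under weak competition and an explicit inequality (Theorem 2.2). To our knowledge this is the first such result for a stochastic Lotka–Volterra system in which each species affects the other.
2. We show that weak competition alone, however weak, does not imply the rule (Theorem 2.3).
3. For unbounded harvesting without seeding, we find the exact condition on the competition coefficients under which optimal management can create an Allee effect (Theorem 2.4).

The counterexamples include the case of bounded harvesting and seeding rates, for which the rule was proposed.

The idea behind the first result is the following. Let $V(x,n)$ be the value when the managed species has density $x$ and the competitor has density $n$. In normalized units, the equation for $V_{xx}$ has the forcing term $-2(V_x+\beta nV_{xn})$, where $\beta$ is the effect of the managed species on the competitor. Concavity in $x$ is therefore preserved as long as the elasticity of the marginal value $V_x$ with respect to $n$ is at least $-1/\beta$. The equation for this elasticity involves $V_{nn}$, which has no sign. We avoid that term by comparing $V_x$ at two densities of the competitor. Two-point maximum principles of this kind were developed by Ishii & Lions (1990) and Andrews & Clutterbuck (2011).

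Section 2 contains the model and the results, and Section 3 gives examples. The proofs are in the appendices.

## 2. Model and Results

Start from the competitive Lotka–Volterra system with growth rates $b_i>0$ and competition coefficients $a_{ij}>0$, and rescale the densities as $X=a_{11}X_1$ and $N=a_{22}X_2$. With harvesting and seeding of the first species the dynamics is
$$
\begin{aligned}
dX&=X(b_1-X-\alpha N)\,dt+\sigma_1X\,dw_1+C\,dt-dH, & X(0-)&=x\ge0,\\
dN&=N(b_2-\beta X-N)\,dt+\sigma_2N\,dw_2, & N(0)&=n>0.
\end{aligned}\tag{2.1}
$$
Here $w_1,w_2$ are independent Brownian motions and
$$\alpha=\frac{a_{12}}{a_{22}},\qquad \beta=\frac{a_{21}}{a_{11}},\qquad \kappa=\alpha\beta .$$
Competition is *weak* if $\kappa<1$ and *strong* if $\kappa>1$. We write $\mathcal L$ for the generator of the uncontrolled system.

**Control strategy.** Fix a maximal seeding rate $\lambda\in[0,\infty)$ and a maximal harvesting rate $\mu\in(0,\infty]$. A strategy consists of a filtered probability space carrying $(w_1,w_2)$, an adapted seeding rate $C\in[0,\lambda]$, and an adapted, right-continuous, nondecreasing cumulative harvest $H$, such that $X\ge0$. If $\mu<\infty$ we also require $dH\le\mu\,dt$. Given a price $f>0$, a seeding cost $g>f$ and a discount rate $\delta>0$, set
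$$J=\mathbb E\int_{[0,\infty)}e^{-\delta t}\,(f\,dH-gC\,dt),\qquad V(x,n)=\sup J .$$
Optimal strategies exist (Lemma A.1).

**Definition 2.1.** A strategy *follows the thresholds* $L_1\le L_2$, which are Borel functions of $n$, if almost surely the following hold while the managed species is present, that is, while $X(t-)>0$.

- (a) $C=\lambda\mathbf 1_{\{X<L_1(N)\}}$ for almost every $t$.
- (b) The measure $dH$ does not charge $\{t:X(t)<L_2(N(t))\}$.
- (c) Harvesting is at the maximal rate for almost every $t$ with $X>L_2(N)$. If $\mu=\infty$, this means that these times form a null set.

The *threshold rule holds* if there are $L_1,L_2$ such that, from every initial state, some optimal strategy follows them.

### 2.1. A sufficient condition for the threshold rule

Let $r=b_2-\sigma_2^2/2$ be the stochastic growth rate of the competitor. For $\kappa<1$ and $\theta\in(0,1]$ define
$$U=\frac{2b_1+\sigma_1^2}{(1-\kappa)^2},\qquad 
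\gamma=\min\left\{\theta\Big(\frac{\sigma_2^2}{2\beta}-r\Big),\ \delta-r\theta-\frac{\sigma_2^2\theta^2}{2}\right\}.$$

**Theorem 2.2.** *Let $\mu=\infty$, $\sigma_1,\sigma_2>0$ and $\kappa<1$. Suppose that for some $\theta\in(0,1]$ we have $\gamma>0$ and*
$$\kappa\beta U<(1-\kappa)\,\sigma_2\sqrt{\gamma/2}.\tag{2.2}$$
*Then the following hold for all $0<f<g$ and all $\lambda\in[0,\infty)$.*

*(a) $V$ is concave in $x$, it is continuously differentiable on $(0,\infty)^2$, and $V_x=f$ for $x\ge U$.*

*(b) Every optimal strategy follows the thresholds*
$$L_1(n)=\inf\{x>0:V_x(x,n)\le g\},\qquad L_2(n)=\inf\{x>0:V_x(x,n)=f\}.$$
*They satisfy $L_1\le L_2\le U$, with $L_1(n)<L_2(n)$ whenever $L_1(n)>0$.*

### 2.2. Failure under weak competition

We say that $V$ has a *valley at level $k$* if there are $n$ and $0<x_1<x_2<x_3$ such that $V(x,n)-kx$ is strictly smaller at $x_2$ than at both $x_1$ and $x_3$. A valley rules out concavity. If $\mu<\infty$ and $\sigma_1,\sigma_2>0$, a valley at level $f$ rules out the threshold rule. So does a valley at level $g$ when $\lambda>0$ (Lemma A.2).

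**Theorem 2.3.** *Let $\kappa\in(0,1)$, $b_1>\delta$, $f>0$ and $\mu\in[b_1^2/4,\infty]$. Take*
$$\alpha=\kappa/\beta,\qquad b_2=\beta(b_1-\delta)/4.$$
*There is $g>f$ such that, for every sufficiently large $\beta$ and then all sufficiently small $\sigma_1,\sigma_2,\lambda>0$, the function $V$ has a valley at level $g$. In particular $V$ is not concave in $x$, and if $\mu<\infty$ the threshold rule fails.*

The case $\mu=\infty$ shows that (2.2) cannot be dropped from Theorem 2.2(a) for any $\kappa\in(0,1)$.

### 2.3. Failure under strong competition

The deterministic system is bistable if $\alpha b_2>b_1$ and $\beta b_1>b_2$. Such growth rates exist if and only if $\kappa>1$.

**Theorem 2.4.**

*(a) Let $\kappa\le1$, $\mu=\infty$ and $\lambda=0$. For all values of the other parameters, $V(x,n)/x$ is nonincreasing in $x$. Hence, for each $n$, harvesting the whole population at once is optimal either for all $x>0$ or for none.*

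*(b) Let $\alpha b_2>b_1$ and $\beta b_1>b_2$, and fix $\mu$. For every sufficiently small $\delta$, and then all sufficiently small $\sigma_1,\sigma_2>0$, the threshold rule fails in the following two cases.*

- *If $\mu=\infty$ and $\lambda=0$, there are $0<x_-<x_+$ with $V(x,b_2)=fx$ for $x\le x_-$ and $V(x_+,b_2)>fx_+$.*
- *If $\mu<\infty$ and $\lambda\ge0$ is sufficiently small, $V$ has a valley at level $f$.*

**Remark 2.5.** We do not claim that (2.2) is sharp. Theorem 2.2 does not cover bounded harvesting, and the competition example computed by Hening & Tran (2020) does not satisfy (2.2). Their numerical picture for that example is neither confirmed nor contradicted here. We also leave open whether, for $\mu=\infty$ and $\lambda=0$, the threshold rule holds whenever $\kappa\le1$.

## 3. Examples

**Example 3.1 (a noisy competitor).** Fix $\kappa<1$ and all parameters except $\sigma_2$. With $\theta=1/2$ we have $\gamma\ge\sigma_2^2/8-b_2/2$. Thus (2.2) holds for all large $\sigma_2$.

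**Example 3.2 (a slow competitor).** Fix a system with $\kappa<1$ and $\sigma_1,\sigma_2>0$. Multiply the drift of $N$ by $s$ and its noise by $\sqrt s$. After renormalizing, $(b_2,\beta,\sigma_2^2,\alpha)$ becomes $(sb_2,s\beta,s\sigma_2^2,\alpha/s)$, and $\kappa$ is unchanged.

As $s\to0$, the constant $\gamma$ has a positive limit. The two sides of (2.2) are then of order $s$ and $\sqrt s$, so (2.2) holds for small $s$. Slowing the competitor does not change the signs of the invasion rates. The theorem therefore applies to coexisting species with any $\kappa<1$.

**Example 3.3.** Take $b_1=b_2=1$, $\sigma_1^2=0.5$, $\sigma_2=1$, $\alpha=0.5$, $\beta=0.2$ and $\delta=0.05$. Each species can invade the other, so they coexist without management (Hening & Nguyen 2018). With $\theta=0.019$ we get $\gamma=0.038$. The left side of (2.2) is less than $0.07$ and the right side exceeds $0.12$.

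***Biological interpretation.*** *Thresholds are optimal when competition is weak and the competitor responds slowly or erratically to the managed stock. They can fail in two ways.*

*Under strong competition a small stock is doomed and is best harvested, while a large stock can displace the competitor and is worth keeping.*

*Under weak competition a fast competitor can have a transient outbreak while the stock recovers. Additional individuals delay the outbreak. The delay is worth most when the outbreak would start late, since more biomass is then exposed to it. Seeding can therefore pay at an intermediate density although it does not pay at a lower one.*

## Appendix A. Properties of the value function

Both species are dominated by logistic diffusions with bounded immigration, so all their moments are bounded in time. Integration by parts gives
$$J=fx+\mathbb E\int_0^\infty e^{-\delta t}\big[fX(b_1-\delta-X-\alpha N)-(g-f)C\big]dt.\tag{A.1}$$
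In particular $V-fx\le fb_1^2/(4\delta)$. If $\mu=\infty$, immediate harvesting shows that $V-fx$ is nonnegative and nondecreasing in $x$.

We use the dynamic programming principle in its usual form (see Haussmann & Suo 1995). The accumulated discounted payoff plus $e^{-\delta t}V(X,N)$ is a supermartingale for every strategy, and a martingale for an optimal one.

**Lemma A.1.** *Optimal strategies exist, and $V$ is right-continuous in $\lambda$.*

*Proof.* Write $X=G\,\big(x+\int G^{-1}(C\,dt-dH)\big)$, where
$$G(t)=\exp\Big\{\int_0^t\big(b_1-\tfrac12\sigma_1^2-X-\alpha N\big)ds+\sigma_1w_1(t)\Big\}.$$
Along any sequence of strategies with bounded $\lambda$, the processes $w_i$, $\int C$, $\int X$ and $\int N$ are tight in the space of continuous paths. The measures $dH$ are tight in the vague topology.

After passing to a subsequence and a Skorokhod representation, $G$ and $N$ converge locally uniformly, and $X$ converges at almost every time. The equations, the constraints and the independence of future Brownian increments from the past all pass to the limit. The payoffs converge by (A.1).

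Apply this to a maximizing sequence to get existence. Apply it to optimal strategies for $\lambda_j\downarrow\lambda$, and use that $V$ is nondecreasing in $\lambda$, to get right-continuity. ∎

**Lemma A.2.** *Let $\mu<\infty$ and $\sigma_1,\sigma_2>0$. If $V$ has a valley at level $f$, or if $\lambda>0$ and $V$ has a valley at level $g$, then the threshold rule fails.*

*Proof.* The controls are bounded and the noise is nondegenerate in $(0,\infty)^2$. By the classical theory (Krylov 1980), $V$ is a $C^2$ solution there of
$$(\mathcal L-\delta)V+\mu(f-V_x)^++\lambda(V_x-g)^+=0 .$$
By Itô's formula, an optimal strategy seeds at rate $\lambda$ where $V_x>g$ and does not seed where $V_x<g$. It harvests at rate $\mu$ where $V_x<f$ and does not harvest where $V_x>f$.

A valley at level $k$ gives open rectangles $I\times B$ and $I'\times B$, with $I$ to the left of $I'$, on which $V_x<k$ and $V_x>k$ respectively. Start the process in either rectangle and stop it on exit. By Girsanov's theorem, its occupation measure is equivalent to Lebesgue measure on that rectangle. For almost every $n\in B$, the relevant threshold would thus have to lie both to the left of $I$ and to the right of $I'$. ∎

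## Appendix B. Proof of Theorem 2.2

In this appendix $y=\log n$, and functions are written in the variables $(x,y)$.

### B.1. A splitting scheme

Fix $R>U$ and let $\chi(y)=Re^y/(R+e^y)$. Then $0\le\chi'\le\min(e^y,R)$ and $|\chi''|,|\chi'''|\le\chi'$. For a time step $h>0$ put
$$\Theta(y)=\exp\big\{(b_1-\tfrac12\sigma_1^2-\alpha\chi(y))h+\sigma_1w_1(h)\big\}.$$
Let $P^x_t$ be the semigroup generated, for fixed $x$, by
$$\mathcal B=\tfrac12\sigma_2^2\partial_y^2+(r-\beta x-e^y)\partial_y .$$
Define a growth step, a competitor step and a control step by
$$
\begin{aligned}
\mathcal Gv(x,y)&=e^{-\delta h}\,\mathbb E\,v\Big(\frac{\Theta(y)x}{1+xh},y\Big),\\
\mathcal Pv(x,y)&=P^x_h[v(x,\cdot)](y),\\
\mathcal Sv(x,y)&=\max_{0\le x'\le\min(x+\lambda h,R)}\big\{v(x',y)+f(x-x')^+-g(x'-x)^+\big\}.
\end{aligned}
$$
The map $\mathcal{SPG}$ is a uniform contraction on the continuous functions $v$ with $v-fx$ bounded. Denote its fixed point by $V^{h,R}$.

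### B.2. An invariant class of functions

Choose $U_1>U$ close to $U$, and $\varepsilon<(1-\kappa)/(2\beta)$ close to that bound. Put $a=\alpha+\varepsilon$. By (2.2) and the definition of $U$, we can arrange that
$$\kappa U_1<\varepsilon\sigma_2\sqrt{2\gamma},\qquad b_1+\frac{\sigma_1^2}{2(1-\kappa)}+\kappa U_1<\frac{1+\kappa}2U,\qquad a\ge\frac1{2\beta}.\tag{B.1}$$
Note that $\beta(\alpha+2\varepsilon)<1$.

We use three barriers. The first is
$$\psi(x)=\frac{1+\kappa}2U+\frac{((x-\kappa U)^+)^2}{2(1-\kappa)U}\quad(x\le U),\qquad \psi(x)=x\quad(x\ge U).$$
It is $C^{1,1}$ and convex, with $0\le\psi'\le1$.

The second is $m(y)=\min\{1,(e^y/\gamma)^\theta\}$. It has a concave kink at $e^y=\gamma$. Away from the kink, the definition of $\gamma$ gives
$$(\mathcal B-\delta-e^y)m+e^y\le0 .\tag{B.2}$$
Indeed, for $e^y<\gamma$ the left side is at most $e^y-\gamma m\le0$, and for $e^y>\gamma$ it equals $-\delta$.

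For the third, write $s=y'-y\ge0$ and $z=(y+y')/2$, and set
$$\phi(y,y')=as+\varepsilon m(z)k(s),\qquad k(s)=\frac{1-e^{-\nu s}}\nu,\qquad \nu=\sqrt{\frac{\gamma}{2\sigma_2^2}}.$$

Let $\mathcal K$ be the class of continuous functions $v$, with $v-fx$ bounded, that have the four properties below. Here $u$ is the right derivative of $v$ in $x$, and $q=-\partial_yv$.

- **(K1)** $v$ is concave in $x$.
- **(K2)** $f\le u\le f\psi(x)/x$ for $x>0$.
- **(K3)** $v$ is Lipschitz in $y$, with $0\le q\le\alpha fU_1m(y)$.
- **(K4)** $u(x,y)\le e^{\phi(y,y')}u(x,y')$ for $x>0$ and $y<y'$.

**Proposition B.1.** *For each $R$ and all sufficiently small $h$, the map $\mathcal{SPG}$ sends $\mathcal K$ into itself.*

*Proof.* Let $v\in\mathcal K$ and $0<x\le R$. Constants $K$ and error terms may depend on $R$, but not on $h$, $v$, $x$ or $y$.

For $0\le t\le h$ put $v_t=P^x_t\mathcal Gv$, $u_t=\partial_xv_t$, $q_t=-\partial_yv_t$ and $w_t=\partial_x^2v_t$. Since $\sigma_1>0$, the function $\mathcal Gv$ is smooth in $x$, with $x$-derivatives that are bounded and continuous in $y$. Girsanov's formula gives the same for $v_t$. For $t>0$,
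$$\partial_tu_t=\mathcal Bu_t+\beta q_t,\qquad \partial_tq_t=(\mathcal B-e^y)q_t,\qquad \partial_tw_t=\mathcal Bw_t-2\beta\,\partial_yu_t.\tag{B.3}$$
With $\xi=\Theta(y)x/(1+xh)$, the initial data satisfy
$$
xu_0=\frac{e^{-\delta h}\,\mathbb E[\xi u(\xi,y)]}{1+xh},\qquad
q_0=e^{-\delta h}\,\mathbb E\big[q(\xi,y)+\alpha h\chi'(y)\,\xi u(\xi,y)\big],\qquad
w_0\le-\frac{2h}{1+xh}u_0 .\tag{B.4}
$$
The last inequality uses (K1).

*Step 1: bounds on $q_t$.* Clearly $q_t\ge0$. By (K2) and (B.3) it follows that
$$u_t\ge f(1-Kh).\tag{B.5}$$
Since $\chi'\le Km$, we have $q_0\le(1+Kh)\alpha fU_1m$. By (B.2) and the comparison principle,
$$q_t\le(1+Kh)\,\alpha fU_1m(y).\tag{B.6}$$

For $x\le U$ we need a bound without the factor $1+Kh$. In this range
$$\mathbb E[\xi u(\xi,y)]\le f\,\mathbb E\max(\xi,U)\le(1-\eta)fU_1$$
for some fixed $\eta>0$ and all small $h$. Hence $q_0\le\bar q_0$, where
$$\bar q_t=\alpha fU_1e^{-\delta(h-t)}\big[m+(1-\eta)(h-t)\chi'\big].$$
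By (B.2) and $(\mathcal B-e^y)\chi'\le Ke^y$, we have $(\partial_t-\mathcal B+e^y)\bar q_t\ge0$ for small $h$. The kink of $m$ has the sign of a supersolution. Therefore
$$q_h\le\alpha fU_1m(y)\qquad\text{for }x\le U.\tag{B.7}$$

*Step 2: an upper bound on $u_h$.* Let $x\le U$. Since $\psi$ is increasing, $\psi'\le1$ and $\psi''\le1/((1-\kappa)U)$,
$$\mathbb E\psi(\xi)\le\psi(x)+xh\Big(b_1+\frac{\sigma_1^2}{2(1-\kappa)}+Kh\Big).$$
Combining this with (B.3), (B.4) and (B.6) gives
$$xu_h\le f\psi(x)+fxh\Big(b_1+\frac{\sigma_1^2}{2(1-\kappa)}+\kappa U_1-\psi(x)+Kh\Big).$$
The bracket is negative for small $h$, by (B.1) and $\psi\ge(1+\kappa)U/2$. Thus
$$u_h\le f\psi(x)/x\qquad\text{for }x\le U.\tag{B.8}$$

*Step 3: the two-point estimate.* Put $\ell=\log u_t$, $\Delta=\chi(y')-\chi(y)$ and $\phi_t=\phi+\alpha(h-t)\Delta$. We claim that
$$Z(t,y,y'):=\ell(t,y)-\ell(t,y')-\phi_t(y,y')\le0\qquad\text{for }y\le y'.\tag{B.9}$$
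At $t=0$ this follows from (B.4). Indeed $\Theta(y)=e^{\alpha h\Delta}\Theta(y')$, the function $u$ is nonincreasing in $x$, and (K4) holds.

Write $n=e^y$, $n'=e^{y'}$ and $\varrho=r-\beta x$. By (B.3),
$$\partial_t\ell=\tfrac12\sigma_2^2(\ell_{yy}+\ell_y^2)+(\varrho-n)\ell_y+\beta q_t/u_t .$$
By (B.5), (B.6) and $y\le z$, the last term lies in $[0,(1+Kh)\kappa U_1m(z)]$.

Consider a spatial maximum of $Z$ with $s>0$. It cannot lie on $e^z=\gamma$, where $Z$ has a convex kink. Use the first-order conditions, and the second-order condition in the direction $(1,-1)$. They give
$$\partial_tZ\le\mathcal Q[\phi_t]+\alpha\Delta+(1+Kh)\kappa U_1m(z),\tag{B.10}$$
where
$$\mathcal Q[\phi]=\tfrac12\sigma_2^2\big[(\partial_y-\partial_{y'})^2\phi+\phi_y^2-\phi_{y'}^2\big]+(\varrho-n)\phi_y+(\varrho-n')\phi_{y'} .$$

Let $A=\varepsilon m(z)$. Then
$$\phi_y=-(a+Ak')+\tfrac12A'k,\qquad \phi_{y'}=(a+Ak')+\tfrac12A'k .$$
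Since $A,A',k,k'\ge0$,
$$\mathcal Q[\phi]\le2\sigma_2^2Ak''-(\sigma_2^2a-r)A'k-a(n'-n).$$
The increments of $\chi'$, $\chi''$ and $e^y\chi'$ between $y$ and $y'$ are at most $K(n'-n)$ in absolute value. Replacing $\phi$ by $\phi_t$ therefore changes $\mathcal Q$ by at most $Kh(n'-n+A'k)$. Also $\Delta\le n'-n$, and $\sigma_2^2a-r\ge\gamma/\theta>0$. Hence
$$\mathcal Q[\phi_t]+\alpha\Delta\le-2\sigma_2^2\nu Ae^{-\nu s}-(1-Kh)\big[(\sigma_2^2a-r)A'k+\varepsilon(n'-n)\big].$$

The square bracket is at least $\gamma Ak$. If $e^z<\gamma$, this holds because $A'=\theta A$. If $e^z>\gamma$, it holds because $A=\varepsilon$ and $n'-n\ge e^zs\ge\gamma k$. Since $2\sigma_2^2\nu=\gamma/\nu=\sigma_2\sqrt{2\gamma}$, we obtain
$$\mathcal Q[\phi_t]+\alpha\Delta\le-(1-Kh)\,\varepsilon\sigma_2\sqrt{2\gamma}\;m(z).$$
By (B.1), the right side of (B.10) is nonpositive for small $h$.

Now suppose that $\sup Z>0$. For fixed $x$ the function $\ell$ is bounded, so $s$ is bounded on $\{Z>0\}$. For small $\eta>0$, the function $Z-\eta\sqrt{1+z^2}-\sqrt\eta\,t$ attains a positive maximum at a point with $t>0$ and $s>0$.

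The penalization raises the right side of (B.10) by at most $O(\eta)$. Indeed, the only unbounded coefficients are $-n$ and $-n'$, and they have the favorable sign for $z>0$. So $\sqrt\eta\le O(\eta)$, a contradiction. This proves (B.9).

At $t=h$, (B.9) is (K4) for $u_h$. Dividing (B.9) by $s$ and letting $s\to0$ also gives
$$-\partial_yu_t\le(\alpha+2\varepsilon+Kh)\,u_t.\tag{B.11}$$

*Step 4: concavity.* By (B.3), (B.5) and (B.6),
$$P^x_{h-t}u_t\le u_h\le(1+Kh)P_h^xu_0 .$$
The last equation of (B.3), together with (B.4) and (B.11), now yields
$$w_h\le2h\,\big[-1+\beta(\alpha+2\varepsilon)+Kh\big]\,P^x_hu_0<0$$
for small $h$. So $v_h=\mathcal{PG}v$ is concave on $[0,R]$. By (B.8), $u_h\le f$ on $[U,R]$.

*Step 5: the control step.* Since $v_h$ is concave, so is $\mathcal Sv_h$. Its right derivative is
$$\max\big\{f,\ \min(u_h(x,y),g),\ u_h(x+\lambda h,y)\big\},$$
where $u_h$ is set to $0$ for arguments $\ge R$.

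Each of the three entries satisfies (K4), and hence so does their maximum. The maximum lies between $f$ and $\max(f,u_h(x,y))$, which gives (K2). Finally, the maximization defining $\mathcal S$ can be restricted to $x'\le U$. Its range does not depend on $y$, so (K3) follows from (B.7). ∎

The function $fx$ belongs to $\mathcal K$, and $\mathcal K$ is closed under uniform limits. Hence $V^{h,R}\in\mathcal K$ for small $h$.

### B.3. Convergence

**Lemma B.2.** *For every $(x,y)$, $\ \lim_{R\to\infty}\limsup_{h\to0}|V^{h,R}(x,y)-V(x,y)|=0$.*

*Proof.* The function $V^{h,R}$ is the value of the following discrete problem.

- At time $jh$ the stock $x_j$ is changed to $x_j'\le R$. The amount seeded is $z_j=(x_j'-x_j)^+\le\lambda h$.
- On $[jh,(j+1)h)$ the competitor $N^h$ solves its equation in (2.1), with $X$ replaced by $X^h=x_j'$.
- The next stock is $x_{j+1}=\Theta x_j'/(1+x'_jh)$. Here $\Theta$ uses the increment of $w_1$ over the period and the final value of $\log N^h$.

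Summation by parts writes the payoff in the form (A.1). The pair $(X,N)$ is replaced by $(X^h,\chi(\log N^h))$, and the seeding is replaced by the amounts $z_j$. For fixed $R$, the error is $o(1)$ as $h\to0$, uniformly in the policy.

In both problems the running reward is bounded above, and it vanishes once everything has been harvested. It is therefore enough to compare payoffs on $[0,T]$, at the cost of an error $O(e^{-\delta T})$.

On $[0,T]$ all populations are bounded by a random variable $\Xi$ that has all moments and depends only on the Brownian paths. Below, $K$ and a modulus of continuity $\omega$ also depend only on these paths, and we work on the event $\{\Xi\le R\}$.

Take any strategy in one of the two problems and call it the leader. Define a follower in the other problem. The follower seeds the same amounts as the leader, delayed by at most one period. At grid times it harvests just enough to be at or below the leader and $R$.

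Divide both stocks by $\Gamma(t)=\exp\{(b_1-\sigma_1^2/2)t+\sigma_1w_1(t)\}$. The quotient for (2.1) solves the pathwise equation
$$d\tilde X=-\tilde X(X+\alpha N)\,dt+\Gamma^{-1}(C\,dt-dH).$$
Between controls, the discrete quotient is multiplied by $e^{-\alpha h\chi}/(1+x'_jh)$, and $0\le e^y-\chi(y)\le e^{2y}/R$.

Let $d_j\ge0$ be the follower's deficit at time $jh$, in these units and net of seeding still to be delivered. Harvesting by the leader within a period only lowers its own stock and raises its competitor. Thus the follower's competitor exceeds the leader's by at most $K(h\sum_{i\le j}d_i+\omega(h))$ during period $j$, and
$$d_{j+1}\le d_j+Kh\Big(\max_{i\le j}d_i+\omega(h)+\frac1R\Big).$$
Gronwall's inequality gives $\max_jd_j\le K(\omega(h)+1/R)$.

Between grid times the follower exceeds the leader by at most $K$ times the leader's harvest in that period, plus $K\omega(h)$. The total harvest is at most $K$. Consequently
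$$\int_0^T\big(|X-X^h|+|N-N^h|\big)dt\le K\Big(\omega(h)+\frac1R\Big).$$
The follower's seeding costs no more than the leader's. By dominated convergence, its payoff is at least the leader's up to an error that vanishes as $h\to0$ and then $R\to\infty$, uniformly in the leader. Either problem can be the leader, so the lemma follows. ∎

### B.4. Regularity and optimal strategies

*Proof of Theorem 2.2(a).* Choose $R_j\to\infty$, and $h_j\to0$ fast enough that $V^{h_j,R_j}\in\mathcal K$ converges to $V$ on a countable dense set. By (K2) and (K3), these functions are locally equi-Lipschitz on $\{x>0\}$. The same bounds pass to $V$ through Lemma B.2, so the convergence is locally uniform there. By Lemma B.2, $V$ is concave in $x$ and has slope $f$ for $x\ge U$.

Let $\tilde V=\mathcal{PG}V^{h,R}$. By (B.3), (B.4) and $\mathbb Ee^{y(h)}\le e^{y+b_2h}$, we have
$$\partial_x\tilde V\ge f\big(1-h(\delta+2x+\alpha e^{y+b_2h})\big).$$
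Together with (B.8), this gives, for $c\in\{0,\lambda\}$,
$$\tilde V(x+ch,y)-gch\le V^{h,R}(x,y)\le\tilde V(x,y)+Kh$$
on compact subsets of $\{x>0\}$. Here $K$ is independent of $R$.

The monotone map $\mathcal{PG}$ is consistent with $\mathcal L-\delta$ on smooth test functions. The argument of Barles & Souganidis (1991) therefore shows that, locally and in the viscosity sense,
$$(\mathcal L-\delta)V\ge-K,\qquad (\mathcal L-\delta)V+c(V_x-g)\le0\quad(c=0,\lambda).$$
These inequalities are linear with smooth coefficients, so they also hold in distributions (Ishii 1995). Thus $\mathcal LV$ is locally bounded. Elliptic regularity gives $V\in W^{2,p}_{\rm loc}$ for every $p<\infty$, and in particular $V\in C^1$. ∎

*Proof of Theorem 2.2(b).* The inequalities between $L_1$, $L_2$ and $U$ follow from (a). We have just shown that
$$\mathcal F:=(\mathcal L-\delta)V+\lambda(V_x-g)^+\le0\quad\text{almost everywhere.}$$

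We first show that $\mathcal F<0$ almost everywhere on $\{V_x=k\}$, for $k\in\{f,g\}$. By concavity, the sections of this set at fixed $y$ are intervals. Almost everywhere on the set, $V_{xx}=V_{xy}=0$. So $V-kx$ and $V_y$ are constant along almost every section.

The same is true of $V_{yy}$. Indeed, for almost all $x<x'$, the function $V_y(x',\cdot)-V_y(x,\cdot)$ is absolutely continuous, and its derivative vanishes almost everywhere on its zero set. Along almost every section, $\mathcal F$ thus equals $-kx^2$ plus an affine function of $x$. Such a function has at most two zeros, which proves the claim.

Next we recall why Krylov's estimate holds in the presence of singular harvesting. Let $\varphi>0$ be smooth on a large closed disc centered at the origin of the $(x,n)$-plane. Let $\Phi$ be the smooth convex solution of $\det D^2\Phi=\varphi^2$ with zero boundary values (Caffarelli et al. 1984). Alexandrov's estimate gives $|\Phi|+|\nabla\Phi|\le K\|\varphi\|_{L^2}$ on the disc of half the radius.

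Apply Itô's formula to $\Phi(X,N)$ until the exit time $\tau$ from the smaller disc. The second-order term is at least $\sigma_1\sigma_2XN\varphi$. The drift and harvest terms, jumps included, are bounded by $\sup|\nabla\Phi|$ times their total variation. Hence, for every strategy,
$$\mathbb E\int_0^{T\wedge\tau}XN\,\varphi(X,N)\,dt\le K\|\varphi\|_{L^2}.$$

It follows that $(X,N)$ spends no time in null subsets of $(0,\infty)^2$. It also follows, by mollification, that Itô's formula applies to $V$ on compact subsets of $(0,\infty)^2$.

The accumulated payoff plus $e^{-\delta t}V(X,N)$ then has a finite-variation part whose increments are $e^{-\delta t}$ times
$$\mathcal F\,dt-\big[\lambda(V_x-g)^+-C(V_x-g)\big]dt-(V_x-f)\,dH^c-\int_{X(t)}^{X(t-)}\big(V_x(\xi,N)-f\big)\,d\xi .$$
Here $H^c$ is the continuous part of $H$, and the last term is present only at jumps.

All four terms are nonpositive, so all four vanish for an optimal strategy. The first shows that no time is spent in $\{V_x=f\}$ or $\{V_x=g\}$, which gives Definition 2.1(c). The second then gives (a), and the last two give (b). ∎

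## Appendix C. The counterexamples

### C.1. Proof of Theorem 2.3

Put $c=b_1-\delta$ and $\bar x=c/4$, so that $b_2=\beta\bar x$ and $\alpha b_2=\kappa\bar x$. For $0<x\le\bar x$ define
$$I(x)=\int_x^{\bar x}\frac{\bar x-\eta}{\eta(b_1-\eta)}\,d\eta .$$
Fix $x^*\in(0,\bar x)$ and take initial states $x\in(0,x^*)$ and $n=e^{-\beta I(x^*)}$.

*Step 1: upper and lower bounds.* Let $(X^0,N^0)$ solve (2.1) with $H=0$ and $C=\lambda$. The comparison principle for competitive systems gives $X\le X^0$ and $N\ge N^0$ for every strategy. By (A.1),
$$V(x,n)\le fx+f\,\mathbb E\int_0^\infty e^{-\delta t}\max_{0\le\xi\le X^0}\xi(c-\xi-\alpha N^0)\,dt.\tag{C.1}$$
As $(\sigma_1,\sigma_2,\lambda)\to0$, the right side converges to its deterministic value, which we call $V^+_\beta(x)$.

For a lower bound, consider the deterministic system without seeding. Wait until the time $T_\beta$ at which $X^0=c/2$, and then hold $X$ at $c/2$. For large $\beta$ the required harvesting rate lies in $[0,b_1^2/4]$, so this is admissible. Call the payoff $V_\beta^-(x)$.

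Use the same harvesting rate in the stochastic system until $X$ hits zero. The deterministic path stays positive. Hence $\liminf V(x,n)\ge V_\beta^-(x)$ as $(\sigma_1,\sigma_2,\lambda)\to0$.

*Step 2: the two bounds agree as $\beta\to\infty$.* From now on the system is deterministic and $\lambda=0$. For large $\beta$ we have $N^0\le b_2$, so $\alpha N^0\le\kappa\bar x$. Therefore $X^0$ increases, at a speed bounded above and below uniformly in $\beta$, until it has passed $c/2$. It never returns below $c/2$.

While $X^0\le3c/8$ we have $2X^0+\alpha N^0\le c$, so the maximum in (C.1) is attained at $\xi=X^0$. By the time $X^0$ reaches $3c/8$, it has exceeded $5c/16>\bar x$ for a time bounded below. From then on $\alpha N^0$ is exponentially small in $\beta$, and the same holds under the holding strategy. Consequently
$$V^\pm_\beta(x)=Me^{-\delta T_\beta}+o(1),\qquad M=\frac f\delta\cdot\frac c2\Big(b_1-\frac c2\Big).$$

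*Step 3: the limit of $T_\beta$.* Let $B(t)=\int_0^t(\bar x-X^0)\,ds$. Solving the equation for $N^0$ gives
$$\alpha\int_0^tN^0\,ds=\frac\kappa\beta\log\Big(1+n\int_0^te^{\beta B(s)}ds\Big)=\kappa\Big(\max_{s\le t}B(s)-I(x^*)\Big)^++o(1).$$
The paths $X^0$ are equi-Lipschitz. By the formula above, every limit point evolves in three phases.

1. It grows logistically until $B=I(x^*)$. This happens at the level $\xi(x)\in(x,\bar x)$ defined by $I(\xi(x))=I(x)-I(x^*)$.
2. It solves $\dot X=X(b_1-X-\kappa(\bar x-X))$ until $X=\bar x$. This is the outbreak of the competitor.
3. It then grows logistically again.

Put $\varphi(\eta)=1/(b_1-\kappa\bar x-(1-\kappa)\eta)$. Then $T_\beta\to T(x)$, where
$$T(x)=\int_x^{c/2}\frac{d\eta}{\eta(b_1-\eta)}+\kappa\int_{\xi(x)}^{\bar x}\frac{(\bar x-\eta)\varphi(\eta)}{\eta(b_1-\eta)}\,d\eta .$$

*Step 4: convexity.* Let $V_\infty=Me^{-\delta T}$. Since $I'(\xi)\xi'=I'(x)$,
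$$V_\infty'(x)=\delta V_\infty(x)\,\frac{1+\kappa(\bar x-x)\,\varphi(\xi(x))}{x(b_1-x)} .$$
As $x\uparrow x^*$ we have $\xi(x)\uparrow\bar x$. Because $I'(\bar x)=0$, this forces $\xi'(x)\to+\infty$. Since $\kappa<1$, we have $\varphi'(\bar x)>0$. All other terms in $V_\infty''$ stay bounded, so $V_\infty''(x)\to+\infty$.

Thus $V_\infty$ is strictly convex on an interval. Choose $x_1<x_2<x_3$ in this interval and put $g=V_\infty'(x_2)$. The upper bound $V_\beta^+(x)-fx$ is nondecreasing in $x$ by comparison, so $V_\infty'\ge f$. Strict convexity then gives $g>f$.

The function $V_\infty-gx$ is strictly smaller at $x_2$ than at $x_1$ and $x_3$. By Steps 1 and 2, the same is true of $V(\cdot,n)-gx$ for large $\beta$ and then small $\sigma_1,\sigma_2,\lambda$. Lemma A.2 gives the last assertion. ∎

### C.2. Proof of Theorem 2.4(a)

Take a strategy from $(x,n)$ and let $\vartheta\in(0,1)$. Solve the pathwise system
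$$\frac d{dt}\log\rho=(1-\rho)X-\alpha N(e^\zeta-1),\qquad \dot\zeta=\beta(1-\rho)X-N(e^\zeta-1),$$
with $\rho(0)=\vartheta$ and $\zeta(0)=0$. Then $(\rho X,e^\zeta N)$ solves (2.1) from $(\vartheta x,n)$, with harvest $\rho\,dH$.

The region $\{\rho\le1,\ \zeta\ge0\}$ is invariant. In this region
$$\frac d{dt}(\log\rho-\alpha\zeta)=(1-\kappa)(1-\rho)X\ge0 .$$
Hence $\rho\ge\vartheta$, and so $V(\vartheta x,n)\ge\vartheta V(x,n)$.

Suppose that $V(x,n)=fx$ for some $x>0$. The inequality just proved gives $V(x',n)=fx'$ for all $x'>x$. The same equality holds for $x'<x$, because $V-fx$ is nonnegative and nondecreasing. ∎

### C.3. Proof of Theorem 2.4(b)

First let $\lambda=0$.

*Step 1: large populations are worth keeping.* Consider the deterministic unharvested system started at $(x,b_2)$. Since $N\le b_2$, comparison with a logistic equation shows that, as $x\to\infty$, $\int_0^1X\to\infty$ while $X(1)$ stays in a compact subset of $(0,\infty)$. Thus $N(1)\to0$.

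The equilibrium $(b_1,0)$ is linearly stable because $\beta b_1>b_2$, and it attracts the positive $x$-axis. Hence some $(x_+,b_2)$ lies in its basin of attraction.

From this state one can wait until the system is close to $(b_1,0)$, and then harvest forever at a small constant rate below $\mu$. Neither the waiting time nor the rate depends on $\delta$, so the payoff exceeds $fx_+$ for small $\delta$. Fix such a $\delta$. Using the same harvesting rate until $X$ hits zero gives
$$V(x_+,b_2)>fx_+\tag{C.2}$$
for small $\sigma_1,\sigma_2$.

*Step 2: small populations are not.* Since $\alpha b_2>b_1$, we can choose $x_0\in(0,x_+)$ and $n_1,n_2$ with
$$b_1/\alpha<n_1<n_2<b_2-\beta x_0 .$$
Let $p:(0,\infty)\to[0,\alpha]$ be smooth, equal to $\alpha$ on $(0,n_1]$ and to $0$ on $[n_2,\infty)$. Put
$$z=x\exp\int_n^\infty\frac{p(s)}s\,ds\ \ge x .$$
Without noise, the per-capita drift of $z$ is
$$b_1-x-\alpha n-p(n)(b_2-\beta x-n).$$
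Checking the ranges $n\le n_1$, $n_1\le n\le n_2$ and $n\ge n_2$ shows that, for $x\le x_0$, this is at most $-\eta:=b_1-\alpha n_1<0$.

Define
$$\Phi=fz+\Lambda\big((z-x_0/2)^+\big)^3,\qquad\text{where }\ \Lambda(x_0/2)^3=\frac{fb_1^2}{4\delta}.$$
On $\{z<x_0\}$ we have $\Phi_x\ge f$. For small noise we also have
$$\mathcal L\Phi\le-\eta fz+K(\sigma_1^2+\sigma_2^2)z\le0$$
there. On $\{z=x_0\}$ we have $\Phi\ge V$, by (A.1).

Jumps only decrease $z$. Itô's formula up to the exit time $\tau$ from $\{z<x_0\}$ therefore gives, for every strategy started in this set,
$$J\le\Phi(x,n)-\delta\,\mathbb E\int_0^\tau e^{-\delta t}\Phi(X,N)\,dt .\tag{C.3}$$
For $n>n_2$ and $x\le x_-:=x_0/2$ we have $\Phi=fx$. From these states, $J<fx$ unless everything is harvested at time $0$.

*Step 3: conclusion.* Let $\mu=\infty$. Then $V(x,b_2)=fx$ for $x\le x_-$, and (C.2) holds.

Suppose the threshold rule held. By Step 2 and Definition 2.1(b), we would have $L_2(n)=0$ for all $n>n_2$. By Definition 2.1(c), an optimal strategy from $(x_+,b_2)$ would then harvest everything at once. This contradicts (C.2).

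Now let $\mu<\infty$. Applying (C.3) to an optimal strategy gives $V(x_-,b_2)<fx_-$. Moreover $0\le V(x,b_2)\le fx$ for small $x$, so $V(x,b_2)-fx\to0$ as $x\downarrow0$. Together with (C.2), this is a valley at level $f$. By Lemma A.1 the valley persists for small $\lambda>0$, and by Lemma A.2 the threshold rule fails. ∎
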